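# SHED revisited: A short convergence proof based on contraction of the trial step

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHED is a Newton-type algorithm for federated learning in which agents transmit the eigenvectors of outdated local Hessians a few at a time. Its main theorem, due to Dal Fabbro, Dey, Rossi and Schenato, gives a region of linear convergence, a bound on the Lyapunov exponent of the error, and a condition for super-linear convergence. We derive all three from one short estimate. The idea is to show that the full step approaches the optimum *before* asking whether the line search accepts it. Acceptance then takes one line. The proof also gives more: (i) one weaker condition replaces the two original conditions for linear convergence, and (ii) the number of exact Hessian reconstructions needed in $t$ iterations for super-linear convergence drops from order $\sqrt t$ to order $\log t$. The printed Lyapunov bound is false in a degenerate case. We give a counterexample and prove a version that always holds and agrees with the printed one outside that case.

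## 1. Introduction

In federated learning, a group of agents minimizes a common cost by exchanging messages with a server, the Master. Curvature information can save many communication rounds, but a Hessian is expensive both to compute and to send. SHED (Dal Fabbro et al., 2022) addresses both costs. Each agent computes its Hessian only occasionally and spreads the transmission of its eigenvalue-eigenvector pairs (EEPs) over the following rounds.

The Master therefore uses a matrix that is both incomplete and outdated, with a step size chosen by backtracking. In this work, we show that one bound on the variation of the Hessian over a ball controls the error and the step size together.

### 1.1 Related work

We first describe the existing proof, and then the classical ideas that we use.

**Analyses of SHED.** The main result is Theorem 10 of Dal Fabbro et al. (2022); all our references are to the arXiv text. The original proof is the only one we know of. The quantized extension Q-SHED (Dal Fabbro et al., 2023) leaves its rate analysis open. The original proof has four ingredients:

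- a linear-quadratic error recursion, imported from Erdogdu and Montanari (2015);
- a separate unit-step lemma, which integrates twice to bound the cost by a cubic and compares two Newton decrements;
- three estimates of logarithmic series, based on geometric decay of the error and on an eigenvalue perturbation inequality;
- a lower bound on the sum of the indices of the iterations at which the Hessian is reconstructed exactly.

**Newton-type methods.** The Hessian approximation comes from Erdogdu and Montanari (2015). Our global convergence argument is the textbook one (Boyd and Vandenberghe, 2004, Chapter 9). It is also classical to bound an iteration through its Jacobian (Ortega and Rheinboldt, 1970, Chapter 10) and to show by Taylor's formula that unit steps are eventually accepted (see Dennis and Moré, 1977). Fast convergence with a reused Hessian goes back to Shamanskii (1967), whose idea underlies our squaring argument. Globally convergent methods that reuse Hessians are studied by Lampariello and Sciandrone (2001), Doikov et al. (2023) and Alphonse et al. (2026).

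### 1.2 Contribution

We replace the first two ingredients above by a single application of the mean value inequality, followed by a comparison of two matrices (Theorem 4). For the Lyapunov bound, we need only that eigenvalues are continuous and that there are finitely many choices of how many EEPs to share. For super-linear convergence, we observe that an exact reconstruction squares an error bound. Beyond these facts, the proof uses only Taylor's formula and the standard inequalities for strongly convex functions.

### 1.3 Organization of the paper

Section 2 recalls the algorithm and the original theorem. Section 3 bounds the approximate Hessian and illustrates the bounds on least squares. Section 4 treats the line search. Section 5 proves the theorem and compares it with the original statement. The counterexample is in Appendix A.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\mathbf I$ for the identity. For symmetric matrices, $\mathbf A\le\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.

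## 2. Problem formulation

There are $M$ agents, and the cost is $f=\frac1M\sum_{i=1}^M f^{(i)}$ on $\mathbb R^n$. For datasets of unequal size, replace every average over agents by the corresponding weighted average; the proofs do not change. Let $\mathbf H^{(i)}=\nabla^2f^{(i)}$ and $\mathbf H=\nabla^2 f$.

**Assumption 1.** Each $f^{(i)}$ has a Lipschitz continuous Hessian, and $\kappa_i\mathbf I\le \mathbf H^{(i)}(\boldsymbol\theta)\le K_i\mathbf I$ for all $\boldsymbol\theta$, where $\kappa_i>0$.

This assumption holds throughout. Let $\bar\kappa$ and $\bar K$ be the averages of the $\kappa_i$ and the $K_i$, so that $\bar\kappa\mathbf I\le\mathbf H\le\bar K\mathbf I$. Let $L>0$ be a Lipschitz constant of $\mathbf H$, and let $\boldsymbol\theta^*$ be the minimizer of $f$.

### 2.1 The Newton-type method

The agents recompute their Hessians at a set $\mathcal I\ni 0$ of iterations, called *renewals*. Let $k_t$ be the last renewal not after $t$. A *period* consists of a renewal and the subsequent iterations before the next renewal. As in the original theorem, delays are bounded.

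**Assumption 2.** Every period contains at most $\bar l$ iterations.

Let $\lambda_1^{(i)}(\boldsymbol\theta)\ge\dots\ge\lambda_n^{(i)}(\boldsymbol\theta)$ be the eigenvalues of $\mathbf H^{(i)}(\boldsymbol\theta)$, with orthonormal eigenvectors $\mathbf v_j^{(i)}(\boldsymbol\theta)$. At iteration $t$, the Master holds the first $q_t^{(i)}\in\{0,\dots,n-1\}$ EEPs of $\mathbf H^{(i)}(\boldsymbol\theta^{k_t})$. We allow any sequence $\mathbf q_t=(q_t^{(1)},\dots,q_t^{(M)})$. With all EEPs evaluated at $\boldsymbol\theta^{k_t}$, the Master forms

$$
\hat{\mathbf H}_t^{(i)}=\sum_{j=1}^{q_t^{(i)}}\big(\lambda_j^{(i)}-\rho_t^{(i)}\big)\mathbf v_j^{(i)}\mathbf v_j^{(i)T}+\rho_t^{(i)}\mathbf I,\qquad 
\rho_t^{(i)}=\lambda^{(i)}_{q_t^{(i)}+1},\qquad 
\hat{\mathbf H}_t=\frac1M\sum_{i=1}^M\hat{\mathbf H}_t^{(i)} .
$$

Note that $n-1$ EEPs already reconstruct a local Hessian exactly. The update is

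$$
\boldsymbol\theta^{t+1}=\boldsymbol\theta^t-\eta_t\mathbf p_t,\qquad \mathbf p_t=\hat{\mathbf H}_t^{-1}\mathbf g_t,\qquad \mathbf g_t=\nabla f(\boldsymbol\theta^t).
$$

For fixed $\alpha\in(0,1/2)$ and $\beta\in(0,1)$, the step size $\eta_t$ is the first $\eta$ among $1,\beta,\beta^2,\dots$ that passes the Armijo test

$$
f(\boldsymbol\theta^t-\eta\mathbf p_t)\le f(\boldsymbol\theta^t)-\alpha\eta\,\mathbf p_t^T\mathbf g_t. \tag{1}
$$

### 2.2 The original theorem in a nutshell

Define the errors and their Lyapunov exponent by

$$
e_t=\|\boldsymbol\theta^t-\boldsymbol\theta^*\|,\qquad m_t=\max\{e_t,e_{k_t}\},\qquad a_*=\limsup_{t\to\infty}e_t^{1/t}.
$$

Super-linear convergence means $a_*=0$. Let $\bar\rho_t$ and $\bar\lambda_t$ be the averages over agents of $\rho_t^{(i)}$ and $\lambda_n^{(i)}(\boldsymbol\theta^{k_t})$. Set

$$
c(\mathbf q,\boldsymbol\theta)=1-\frac{\sum_i\lambda_n^{(i)}(\boldsymbol\theta)}{\sum_i\lambda^{(i)}_{q^{(i)}+1}(\boldsymbol\theta)},\qquad 
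c_t=c(\mathbf q_t,\boldsymbol\theta^{k_t})=1-\frac{\bar\lambda_t}{\bar\rho_t},\qquad 
c_t^o=c(\mathbf q_t,\boldsymbol\theta^*).
$$

These numbers lie in $[0,1)$. Call iteration $k$ *exact* if $c_k=0$, and let $\mathcal X_t$ be the set of exact iterations $k\le t$. With $K$ the smoothness constant of $f$, the original theorem makes three claims.

- **(O1)** Convergence is at least linear if, at some $t$,
$$3\bar\kappa(m_t+e_t)+Ke_t\le \frac{3\bar\kappa^2}{L}(1-2\alpha)\qquad\text{and}\qquad \tfrac32Le_t+Lm_t\le\bar\kappa .$$
- **(O2)** If no iteration is exact, convergence is linear and $a_*\le\limsup_t\big(\prod_{k=1}^t c_k^o\big)^{1/t}$.
- **(O3)** If $|\mathcal X_t|\ge t^{1/2}h(t)$ with $h(t)\to\infty$, then $a_*=0$.

## 3. Spectral bounds and the least squares case

The next lemma contains everything we need to know about $\hat{\mathbf H}_t$.

**Lemma 1.** *For every $t$,*

$$
\bar\kappa\mathbf I\le\bar\lambda_t\mathbf I\le\bar\rho_t\mathbf I\le\hat{\mathbf H}_t\le\bar K\mathbf I,
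\qquad 
\mathbf 0\le\hat{\mathbf H}_t-\mathbf H(\boldsymbol\theta^{k_t})\le(\bar\rho_t-\bar\lambda_t)\mathbf I .
$$

**Proof.** The matrix $\hat{\mathbf H}_t^{(i)}$ is obtained from $\mathbf H^{(i)}(\boldsymbol\theta^{k_t})$ by keeping the eigenvectors and replacing each eigenvalue $\lambda$ by $\max\{\lambda,\rho_t^{(i)}\}$. The corresponding inequalities for agent $i$ therefore hold eigenvalue by eigenvalue. Average them over $i$. ∎

For least squares, $\mathbf H$ is constant, and a unit step multiplies the error vector by $\hat{\mathbf H}_t^{-1}(\hat{\mathbf H}_t-\mathbf H)$. By Lemma 1, this matrix has norm at most $(\bar\rho_t-\bar\lambda_t)/\bar\rho_t=c_t$. This is the computation in Theorem 3 of Dal Fabbro et al. (2022). For a general cost, we will apply it to the Jacobian of the unit step.

## 4. From least squares to strongly convex cost

When the Hessian varies, the line search may reject a step. One criterion suffices both far from the optimum and near it.

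**Lemma 2.** *A step size $\eta>0$ passes the test (1) if $\eta\mathbf H(\boldsymbol\xi)\le2(1-\alpha)\hat{\mathbf H}_t$ for all $\boldsymbol\xi$ on the segment from $\boldsymbol\theta^t$ to $\boldsymbol\theta^t-\eta\mathbf p_t$.*

**Proof.** We have $\hat{\mathbf H}_t\mathbf p_t=\mathbf g_t$. By Taylor's formula, for some $\boldsymbol\xi$ on the segment,

$$
f(\boldsymbol\theta^t-\eta\mathbf p_t)-f(\boldsymbol\theta^t)
=-\eta\,\mathbf p_t^T\mathbf g_t+\frac{\eta^2}2\mathbf p_t^T\mathbf H(\boldsymbol\xi)\mathbf p_t
\le-\eta\,\mathbf p_t^T\mathbf g_t+(1-\alpha)\eta\,\mathbf p_t^T\mathbf g_t .\qquad∎
$$

## 5. Federated learning with convex cost

We begin with global convergence.

**Theorem 3.** *From any initial point, $\Delta_t:=f(\boldsymbol\theta^t)-f(\boldsymbol\theta^*)$ tends to zero at least linearly, and $e_t\to0$.*

**Proof.** By Lemmas 1 and 2, every $\eta\le\bar\kappa/\bar K$ passes the test, so $\eta_t\ge\beta\bar\kappa/\bar K$. Strong convexity gives $\bar\kappa e_t^2/2\le\Delta_t\le\|\mathbf g_t\|^2/(2\bar\kappa)$. Both claims follow, since (1) yields

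$$
\Delta_t-\Delta_{t+1}\ge\alpha\eta_t\|\mathbf g_t\|^2/\bar K\ge2\alpha\beta(\bar\kappa/\bar K)^2\Delta_t .\qquad∎
$$

The following one-step estimate is the core of the paper.

**Theorem 4.** *Let $\delta_t=L(e_t+m_t)$ and $\gamma_t=c_t+\delta_t/\bar\rho_t$. If*

$$
\delta_t\le(1-2\alpha)\bar\kappa, \tag{2}
$$

*then $\gamma_t\le1-2\alpha\bar\kappa/\bar K$, the step size is $\eta_t=1$, and $e_{t+1}\le\gamma_te_t$.*

**Proof.** The bound on $\gamma_t=1-(\bar\lambda_t-\delta_t)/\bar\rho_t$ follows from (2) and Lemma 1. Let $\mathcal B$ be the closed ball of radius $e_t$ around $\boldsymbol\theta^*$. For every $\boldsymbol\xi\in\mathcal B$,

$$
\|\mathbf H(\boldsymbol\xi)-\mathbf H(\boldsymbol\theta^{k_t})\|\le L(e_t+e_{k_t})\le\delta_t. \tag{3}
$$

*The full step contracts.* The map $\Phi(\boldsymbol\xi)=\boldsymbol\xi-\hat{\mathbf H}_t^{-1}\nabla f(\boldsymbol\xi)$ fixes $\boldsymbol\theta^*$ and has Jacobian $\hat{\mathbf H}_t^{-1}(\hat{\mathbf H}_t-\mathbf H(\boldsymbol\xi))$. By Lemma 1 and (3), its norm on $\mathcal B$ is at most $(\bar\rho_t-\bar\lambda_t+\delta_t)/\bar\rho_t=\gamma_t$. The mean value inequality gives

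$$
\|\Phi(\boldsymbol\theta^t)-\boldsymbol\theta^*\|\le\gamma_te_t .
$$

*The full step is accepted.* Since $\gamma_t<1$, the segment from $\boldsymbol\theta^t$ to $\Phi(\boldsymbol\theta^t)=\boldsymbol\theta^t-\mathbf p_t$ lies in $\mathcal B$. On it, (3), (2) and Lemma 1 give

$$
\mathbf H(\boldsymbol\xi)\le\mathbf H(\boldsymbol\theta^{k_t})+(1-2\alpha)\bar\kappa\mathbf I\le2(1-\alpha)\hat{\mathbf H}_t .
$$

By Lemma 2, $\eta_t=1$, so $\boldsymbol\theta^{t+1}=\Phi(\boldsymbol\theta^t)$. ∎

The main theorem follows by multiplying the factors $\gamma_t$.

**Theorem 5.** *Under Assumptions 1 and 2, the following hold from any initial point.*

1. *Condition (2) is met at some iteration. From any such iteration onwards, $\eta_t=1$ and*
$$e_{t+1}\le(1-2\alpha\bar\kappa/\bar K)\,e_t .$$

2. *For every $\varepsilon\in(0,1)$,*
$$
a_*\le\limsup_{t\to\infty}\Big(\prod_{k=1}^t\max\{c_k^o,\varepsilon\}\Big)^{1/t}. \tag{4}
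$$
*If $c_k^o>0$ for all $k\ge1$, then (4) also holds with $\varepsilon=0$.*

3. *There is $\nu>0$ such that, for all large $t$,*
$$e_t\le\frac{\bar\kappa}{2L}\exp\big(-\nu\,2^{|\mathcal X_t|/\bar l}\big).$$
*In particular, $a_*=0$ if $|\mathcal X_t|-\bar l\log_2t\to\infty$.*

**Proof.** 1) We have $e_t\to0$ by Theorem 3 and $k_t\to\infty$ by Assumption 2. Hence $\delta_t\to0$, and (2) is eventually met. If it holds at $t$, then $e_{t+1}\le e_t$ by Theorem 4. Also $m_{t+1}\le m_t$, because $k_{t+1}\in\{k_t,t+1\}$. So (2) holds at $t+1$, and Theorem 4 applies at every later iteration.

For the other two parts, fix a renewal $t_0$ at which (2) holds, that is, $2Le_{t_0}/\bar\kappa\le1-2\alpha$. For $t\ge t_0$, Theorem 4 gives

$$
\frac{2L}{\bar\kappa}\,e_t\le r_t:=(1-2\alpha)\prod_{k=t_0}^{t-1}\gamma_k, \tag{5}
$$

and both $e_t$ and $r_t$ are non-increasing. It suffices to bound $r_t$.

2) There are finitely many functions $c(\mathbf q,\cdot)$, and each is continuous. Since $\boldsymbol\theta^{k_t}\to\boldsymbol\theta^*$ and $\delta_t\to0$, we get $\gamma_t-c_t^o\to0$. For any $b>1$, it follows that $\gamma_t\le b\max\{c_t^o,\varepsilon\}$ for all large $t$. Thus, for some constant $C$,

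$$
r_t\le C\,b^t\prod_{k=1}^t\max\{c_k^o,\varepsilon\}.
$$

Take $t$-th roots, let $t\to\infty$, and then let $b\downarrow1$ to obtain (4). If the $c_k^o$ are all positive, take $\varepsilon$ to be the smallest of their finitely many values.

3) If $s\ge t_0$ is exact, then $k_s\ge t_0$ and $\gamma_s=\delta_s/\bar\rho_s\le2Le_{k_s}/\bar\kappa\le r_{k_s}$. Therefore

$$
r_{s+1}=\gamma_sr_s\le r_{k_s}^2 .
$$

So, after an exact iteration, $r$ is at most the square of its value at the start of that period. The exact iterations in $[t_0,t-1]$ meet at least $N_t=(|\mathcal X_t|-t_0-1)/\bar l$ different periods. Since $r$ is non-increasing,

$$
r_t\le(1-2\alpha)^{2^{N_t}} .
$$

By (5), this is the stated bound, with $\nu=2^{-(t_0+1)/\bar l}\ln\frac1{1-2\alpha}$. If $|\mathcal X_t|-\bar l\log_2t\to\infty$, then $2^{|\mathcal X_t|/\bar l}/t\to\infty$, and so $e_t^{1/t}\to0$. ∎

**Remark 6.** For linear systems, Dal Fabbro et al. (2022) also define the Lyapunov exponent through products of transition matrices. The proof covers that definition too. We have $\boldsymbol\theta^{t+1}-\boldsymbol\theta^*=\mathbf A_t(\boldsymbol\theta^t-\boldsymbol\theta^*)$, where

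$$\mathbf A_t=\mathbf I-\eta_t\hat{\mathbf H}_t^{-1}\int_0^1\mathbf H\big(\boldsymbol\theta^*+u(\boldsymbol\theta^t-\boldsymbol\theta^*)\big)\,du .$$

For $t\ge t_0$, this is an average of the Jacobians bounded in Theorem 4, so $\|\mathbf A_t\|\le\gamma_t$. The product of the first $t$ matrices therefore has norm $O(r_t)$, and $r_t$ is the quantity we estimated.

### 5.1 Comparison with the original statement

**Linear convergence.** Multiplying the first condition of (O1) by $L/(3\bar\kappa)$ gives

$$
\delta_t+\frac{LKe_t}{3\bar\kappa}\le(1-2\alpha)\bar\kappa,
$$

which implies (2). Hence part 1 proves (O1), and the second condition of (O1) is unnecessary. At a renewal, the admissible distance from the optimum grows by a factor of at least $1+K/(6\bar\kappa)$.

**Lyapunov exponent.** Linear convergence follows from part 1. When no $c_k^o$ vanishes, part 2 is exactly the bound of (O2), and it needs no hypothesis on $\mathcal X_t$. The original proof also requires $c_k^o>0$, since its logarithmic estimates divide by these factors.

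The hypothesis of (O2) guarantees this positivity whenever the smallest eigenvalue of each $\mathbf H^{(i)}(\boldsymbol\theta^*)$ is simple. Indeed, $c_k^o=0$ then forces $q_k^{(i)}=n-1$ for all $i$, so that $k$ is exact. With a repeated smallest eigenvalue, one can have $c_k^o=0<c_k$, and the printed bound can fail (Appendix A). The bound (4) remains valid.

The printed bound does hold for every periodic sequence $\mathbf q_t$. If some $c_k^o$ vanishes and the sequence repeats every $T$ iterations, then (4) gives $a_*\le\varepsilon^{1/T}$ for all $\varepsilon\in(0,1)$, so $a_*=0$.

**Super-linear convergence.** The hypothesis of (O3) implies $|\mathcal X_t|-\bar l\log_2t\to\infty$, so part 3 proves (O3).

## 6. Conclusions

The convergence theorem for SHED follows from the one-step estimate of Theorem 4. The variation of the Hessian over a ball makes the full step contract. The step then stays in that ball, where the same bound makes the line search accept it. The argument also enlarges the region of linear convergence and shows that logarithmically many exact iterations suffice for super-linear convergence.

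Theorems 3 and 4 use the approximate Hessian only through Lemma 1. A natural next question is whether similar inequalities can give convergence rates when the eigenvectors are quantized, as in Q-SHED.

## Appendix A. A counterexample to (O2) in the degenerate case

Take $M=1$, $n=4$ and

$$
f(\boldsymbol\theta)=\theta_1^2+\theta_2^2+(\theta_3^2-\ln\cosh\theta_3)+\tfrac12\theta_4^2 .
$$

Then $\boldsymbol\theta^*=\mathbf 0$ and $\mathbf H(\boldsymbol\theta)=\operatorname{diag}(2,\,2,\,1+\tanh^2\theta_3,\,1)$, so Assumption 1 holds. Start from $\boldsymbol\theta^0=(0,0,1,1)$ and renew at every iteration. Let $q_1=2$, and let $q_t=1$ for $t\ne1$.

For $t\ne1$, we have $\bar\rho_t=2$, $\hat{\mathbf H}_t=2\mathbf I$ and $c_t=c_t^o=1/2$. The third coordinate of $\boldsymbol\theta^1$ is $z=1-\eta_0(1-\frac12\tanh1)>0$. Hence $\bar\rho_1=1+\tanh^2z>1$ and $c_1>0$, so no iteration is exact. However, $\mathbf H(\boldsymbol\theta^*)=\operatorname{diag}(2,2,1,1)$ gives $c_1^o=0$. Every product in (O2) therefore vanishes, and (O2) asserts that $a_*=0$.

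Iteration $t$ multiplies the fourth coordinate by $1-\eta_t/\bar\rho_t$. This factor is positive for $t=1$ and at least $1/2$ for all other $t$. Thus $a_*\ge1/2$, contradicting (O2). For $0<\varepsilon\le1/2$, the bound (4) gives $a_*\le1/2$, so it is attained in this example.

## References

A. Alphonse, P. Dvurechensky and C. Sirotenko. Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

N. Dal Fabbro, S. Dey, M. Rossi and L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. arXiv:2202.05800, 2022. Journal version in *Automatica*, 2024.

N. Dal Fabbro, M. Rossi, L. Schenato and S. Dey. Q-SHED: Distributed optimization at the edge via Hessian eigenvectors quantization. arXiv:2305.10852, 2023.

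J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Review*, 19:46–89, 1977.

N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning*, 2023. arXiv:2212.00781.

M. A. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1508.02810.

F. Lampariello and M. Sciandrone. Global convergence technique for the Newton method with periodic Hessian evaluation. *Journal of Optimization Theory and Applications*, 111:341–358, 2001.

J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

V. E. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19:118–122, 1967.
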